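# Telling a Switching Attack from a Driving Pattern: The Exact Observation Time for Reversible Linear Hyperbolic Modes with One Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching attack on a ramp meter and a change of driving pattern both alter the closed-loop dynamics of a freeway. An operator must tell them apart from one boundary measurement, without knowing the traffic state. We determine exactly how long this takes. The setting is any pair of one-dimensional linear hyperbolic systems with nonvanishing speeds, bounded in-domain couplings, invertible boundary matrices and a scalar boundary output, each held fixed during the observation. The minimal time is the sum of all travel times of both systems, minus the Beurling–Malliavin length of the part of the spectrum that the sensor cannot resolve. This part can be nontrivial even when the spectra are disjoint. We also find the exact time after which modes with different set points are separated by a margin independent of the states. For exactly observable modes with exponential-polynomial characteristic functions, the formula reduces to the Fine–Wilf rule "sum minus greatest common divisor". For the linearized congested Aw–Rascle–Zhang model under proportional metering, apart from explicit exceptional gains, the minimal time is the sum of the two round-trip times.

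## 1 Introduction

A supervisory traffic controller selects a metering law for the current driving pattern and sends its choice over a network. An adversary who corrupts this message changes the controller, while rain changes the plant. Either event produces a new closed-loop mode, and the operator sees both through the same outlet sensor.

Ghosh and Roy [1] posed this detection problem for the Aw–Rascle–Zhang (ARZ) model and proposed a bank of observers, one for each driving pattern. Every such scheme relies on the record of one mode eventually becoming impossible for the others. This raises a question that comes before any design: *for how long can two different modes produce exactly the same measurement?*

For linear time-invariant ordinary differential equations, outputs are analytic, so agreement on any interval is permanent. A hyperbolic system stores a whole profile, and a suitable profile lets it imitate another system for a positive time. We compute the longest such time.

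### 1.1 Related works

Mode distinguishability is well understood in finite dimensions [2], including under attacks [3, 4]. The simplest infinite-dimensional case is the theorem of Fine and Wilf [5]. Two functions with periods $T_1,T_2$ coincide if they agree on an interval of length $T_1+T_2-\gcd(T_1,T_2)$, where the gcd of incommensurable periods is zero.

Distinguishing two modes is dual to controlling both with one input [6]. Avdonin and Tucsnak [7] found the sharp time for two strings. Dáger and Zuazua [8] showed that twice the total length is the critical time for spectral controllability of string networks. For difference equations, [9] gives Hautus-type criteria and upper bounds on the time. The theory of minimal null and exact control times, surveyed in [10], mainly treats systems with a control on every incoming field at one end.

The closest mathematical work is in harmonic analysis. When the generator is skew-adjoint, our question asks for the exponential type of a spectral measure. Poltoratski [11] solved that problem, and his theorem covers the conservative case of Theorem 1 in a different form. The combination of a density with a logarithmic summability condition comes from his work and from [12]. Traffic generators are not normal, and their eigenvalues can be complex, multiple and clustered, so no spectral measure is available. For parabolic equations, the effect of nearly coincident eigenvalues on minimal times is known from [13].

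### 1.2 Research gap and contribution

To our knowledge, no exact distinguishing time was known for general coupled hyperbolic systems. For linear modes with invertible boundary matrices and one scalar sensor, we prove the following.

1. The minimal time is given by an exact formula, with no assumption of observability, spectral gap or small coupling (Theorem 1).
2. When the set points differ and zero is not an eigenvalue, there is a second exact threshold, above which detection has a uniform noise margin (Theorem 2).
3. For exactly observable modes, the formula can be evaluated from eigenvalue distances, from uncoupled principal parts, or from a polynomial gcd (Theorem 3).
4. For ARZ ramp metering with non-exceptional gains, the time is $T_1+T_2$. For other modes, arbitrarily small smooth couplings produce every value between $\max(T_1,T_2)$ and $T_1+T_2$.

Section 2 sets up the problem and Section 3 states the results. Section 4 works out the two examples and Section 5 concludes. The remaining proofs are in the appendix.

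**Notations.** The constants $C$ and $c_0>0$ may change from line to line but never depend on the index $n$. We write $f\asymp g$ for $c_0g\le f\le Cg$. For $a\ge0$, $\mathcal P_a$ is the class of entire functions with $|G(s)|\le Ce^{a\max(0,-\operatorname{Re}s)}$. By the Paley–Wiener–Schwartz theorem, these are Laplace transforms of distributions supported in $[0,a]$.

## 2 Problem Framework

### 2.1 Traffic model under a switching attack

The linearized congested ARZ model of [1] on $0<x<L$ is

$$
\begin{aligned}
&W_t=-vW_x,\qquad V_t=hvV_x-\tau^{-1}e^{-x/(\tau v)}W,\\
&W(0,t)=-hV(0,t)+q_s+k(y-q^\sigma)-q^\alpha,\qquad V(L,t)=\kappa W(L,t),\\
&y=q^\alpha+(1+h)\kappa W(L,t),\qquad \kappa=e^{-L/(\tau v)}.
\end{aligned}\tag{1}
$$

The driving pattern $\alpha$ fixes $v>0$, $h>0$ and $q^\alpha$. The active controller $\sigma$ fixes $k$ and $q^\sigma$. The relaxation time $\tau$ and the mainline flux $q_s$ are constant.

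A *mode* is a pair consisting of a pattern and a controller. It is legitimate if the controller is the commanded one, and attacked otherwise. For $k\ne1$ each mode has a steady state, with output $\bar y=(q_s-kq^\sigma)/(1-k)$.

### 2.2 General modes and the distinguishing time

After subtraction of the steady state, (1) takes the form

$$
u_t+\Lambda(x)u_x=B(x)u,\qquad u_{\rm in}=Ku_{\rm out},\qquad z=c^\top u_{\rm out},\qquad y=\bar y+z. \tag{2}
$$

Here $u_\pm$ collect the components with positive and negative speed, $u_{\rm in}=(u_+(0),u_-(L))$ and $u_{\rm out}=(u_+(L),u_-(0))$. The number of components is arbitrary.

**Assumption 1.** The coefficients are real. The matrix $\Lambda=\operatorname{diag}(\lambda_i)$ is Lipschitz with nonvanishing entries on $[0,L]$, $B$ is bounded and measurable, $K$ is invertible, and $z$ is scalar.

This assumption is in force throughout. It holds for (1), where $|\det K|=h\kappa$. The generator $A$ of (2) then defines a strongly continuous group on $L^2(0,L)$, and $\|z\|_{L^2(t,t+1)}\le Ce^{C|t|}\|u(0)\|$; see [14]. We allow complex states, since real and imaginary parts of solutions are solutions. The *total travel time* is

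$$T=\sum_i\int_0^L\frac{dx}{|\lambda_i(x)|}.$$

We want to compute

$$T^*=\inf\{\ell>0:\ \text{every output with } z=0\text{ on }(0,\ell)\text{ has } z=0\text{ on }(0,\infty)\}.$$

Given two modes, run them side by side and take $z=z_1-z_2$. This *joint system* satisfies Assumption 1 with $T=T_1+T_2$. Its $T^*$ is the *distinguishing time* of the two modes. The states at the start of the window are unknown, and neither mode changes inside the window.

## 3 Exact Detection Time

### 3.1 Spectral data

Let $\Phi(x,s)$ solve $\Lambda\Phi'=(B-s)\Phi$ with $\Phi(0,s)=I$. For solutions of this equation, let $\Phi_{\rm in}(s)$ and $\Phi_{\rm out}(s)$ map $u(0)$ to $u_{\rm in}$ and $u_{\rm out}$. Let $T_\pm$ be the contributions of the positive and negative speeds to $T$, and put

$$F(s)=e^{-sT_-}\det(\Phi_{\rm in}-K\Phi_{\rm out}).$$

The zeros of $F$ are the eigenvalues of $A$, with their algebraic multiplicities [15]. For a joint system, $F=\pm F_1F_2$.

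**Lemma 1.** *There are $H,N>0$, $\delta\in(0,\frac18]$ and heights $\eta_n\in[n,n+\frac12]$, $n\in\mathbb Z$, with the following properties.*

1. *$F\in\mathcal P_T$. Moreover, $|F|\asymp1$ for $\operatorname{Re}s\ge H$ and $|F|\asymp e^{-T\operatorname{Re}s}$ for $\operatorname{Re}s\le-H$.*
2. *Every zero of $F$ lies in a rectangle $Q_n=\{|\operatorname{Re}s|<H,\ \eta_n<\operatorname{Im}s<\eta_{n+1}\}$, at distance at least $2\delta$ from its boundary. The number $N_n$ of zeros in $Q_n$ is at most $N$.*

Let $X_n$ be the spectral subspace of the eigenvalues in $Q_n$. Denote by

$$\mu_{n,1}\ge\dots\ge\mu_{n,N_n}\ge0$$

the singular values of the map from a state in $X_n$ to its output in $L^2(0,1)$. They measure how visible this frequency band is. In a joint system, a small singular value appears when oscillations of the two modes nearly cancel at the sensor.

A family of disjoint bounded intervals $I$ is *long* if $\sum|I|^2/(1+\operatorname{dist}(0,I)^2)=\infty$. For a bounded sequence $r=(r_n)$ of nonnegative integers, the Beurling–Malliavin density is

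$$D(r)=\sup\Big\{d\ge0:\ \sum_{n\in I}r_n\ge d|I|\text{ for all } I\text{ in some long family}\Big\}.$$

Call $r$ *admissible* if $0\le r_n\le N_n$ and

$$\sum_{n\in\mathbb Z}\frac1{1+n^2}\sum_{i=1}^{N_n-r_n}\log^+\frac1{\mu_{n,i}}<\infty. \tag{3}$$

Thus $r$ discards the $r_n$ least visible directions in each band, and the others must satisfy a logarithmic condition. Zero singular values must always be discarded.

### 3.2 Main results

**Theorem 1.** *Under Assumption 1,*

$$\boxed{\,T^*=T-2\pi\inf\{D(r):\ r\text{ admissible}\}.\,}\tag{4}$$

*For $0<\ell<T^*$ there is a real state, in the domain of every power of $A$, whose output vanishes on $(0,\ell)$ but not on $(0,\infty)$.*

The adjoint of (2) is a system of the same kind. Hence, if such a system is approximately controllable in some time by one scalar boundary input, formula (4) for the adjoint gives its minimal approximate control time.

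An attack usually changes the set point as well. To describe this case, put

$$T^\sharp=2\pi D\big((\#\{i:\mu_{n,i}>0\})_n\big).$$

**Theorem 2.** *Consider two modes with $\bar y_1\ne\bar y_2$, neither having $0$ as an eigenvalue. Let $T^*,T^\sharp$ belong to their joint system. Then $T^*\le T^\sharp\le T_1+T_2$, and the following hold for $\ell>0$.*

1. *If $\ell<T^*$, some pair of states gives $y_1=y_2$ on $(0,\ell)$. If $\ell>T^*$, no pair does.*
2. *The infimum of $\|y_1-y_2\|_{L^2(0,\ell)}$ over all pairs of states is zero if $\ell<T^\sharp$ and positive if $\ell>T^\sharp$.*

In particular, no detector of any kind decides correctly for all states from a window shorter than $T^*$. We make no claim at the thresholds themselves.

### 3.3 Evaluating the formula

A mode is *exactly observable* if $\|u(0)\|\le C\|z\|_{L^2(0,t_0)}$ for some $t_0$.

Finitely many exponential polynomials with real exponents can be regarded as elements of $\mathbb C[s,\xi_1^{\pm1},\dots,\xi_d^{\pm1}]$, where $\xi_k=e^{-\nu_ks}$ and the real numbers $\nu_k$ are rationally independent. Factors and gcds refer to this ring. The *width* of an exponential polynomial is the difference between its largest and smallest exponents.

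**Theorem 3.** *Let both modes be exactly observable, with spectra $\Sigma_1,\Sigma_2$.*

**(a)** *If each spectrum is simple and uniformly separated, then*

$$T^*=T_1+T_2-2\pi\inf\Big\{D(Z):\ Z\subset\Sigma_1,\ \sum_{\lambda\in\Sigma_1\setminus Z}\frac{\log^+(1/\operatorname{dist}(\lambda,\Sigma_2))}{1+|\lambda|^2}<\infty\Big\},$$

*where $D(Z)$ is the density of the sequence $\#(Z\cap Q_n)$.*

**(b)** *Suppose that within each mode the speeds are pairwise distinct at every $x$. Let $F_j^0$ be the exponential sum obtained as the characteristic function after deleting the off-diagonal entries of $B_j$. If $F_1^0$ and $F_2^0$ are coprime, then $T^*=T_1+T_2$.*

**(c)** *Suppose that each $F_j$ is a rational function times an exponential polynomial $\mathcal F_j$. If $T_0$ is the width of $\gcd(\mathcal F_1,\mathcal F_2)$, then $T^*=T_1+T_2-T_0$.*

For $F_j=1-e^{-T_js}$, part (c) gives the Fine–Wilf threshold.

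### 3.4 An explicit detector bank

Let $\varphi_j$ be the distribution on $[0,T_j]$ with Laplace transform $F_j$, and let $M_j=\sup_\omega|F_j(i\omega)|$. From a record $y^{\rm m}$ on $(0,\ell)$, form

$$\zeta_j=\varphi_j*(y^{\rm m}-\bar y_j)\quad\text{on }(T_j,\ell).$$

These are parity residuals in the sense of [16]. Similar annihilating filters appear in [8].

**Proposition 1.** *If mode $i$ is active, $y^{\rm m}=y_i+\eta$ and $\ell>T_i+T_j$, then for every state, in the $L^2$ norms of these intervals,*

$$\|\zeta_i\|\le M_i\|\eta\|,\qquad 
\|\zeta_j\|\ge\frac{|F_i(0)F_j(0)(\bar y_i-\bar y_j)|}{M_i}\sqrt{\ell-T_i-T_j}-M_j\|\eta\|.$$

One therefore raises an alarm when $\|\zeta_j\|/M_j$ exceeds the noise bound for every legitimate mode $j$. If the set points differ, $F_i(0)F_j(0)\neq0$ and $T^*=T_i+T_j$, this test separates the two modes on every window longer than the minimum, provided the noise is small enough.

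## 4 Case Studies

In both examples, the sensor and the outlet condition determine both components at $x=L$. Solving the equations in the $x$ direction then shows that each mode is exactly observable.

### 4.1 Case study I: ramp metering

**Corollary 1.** *Consider two modes of (1) with different triples $(v_j,h_j,k_j)$. Suppose that $k_j\notin\{0,1\}$ and $\kappa_j|k_j|^{1+h_j}\ne1$ for $j=1,2$. Then*

$$T^*=\sum_{j=1}^2\frac L{v_j}\Big(1+\frac1{h_j}\Big).$$

*Proof.* Drop the index and put $a=L/v$, $b=a/h$, $T=a+b$ and $p=\tau(1+h)s/h$. Take $W=e^{-sx/v}$ in the homogeneous eigenvalue problem. Integrating the equation for $V$ from the outlet gives

$$V(0)=\kappa e^{-Ts}-\frac{1-\kappa e^{-Ts}}{h(1+p)}.$$

The inlet condition then yields $(1+p)F=p\,\mathfrak a+\mathfrak b$, where

$$\mathfrak a=1-k(1+h)\kappa e^{-as}+h\kappa e^{-Ts},\qquad
\mathfrak b=(1+h)\kappa e^{-as}(e^{-bs}-k).$$

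A common nonunit factor of $\mathfrak a$ and $\mathfrak b$ would be an exponential sum with at least two terms, and would therefore have a zero. At that zero, $e^{-bs}=k$ and $k\kappa e^{-as}=1$. Since $a=hb$, this forces $\kappa|k|^{1+h}=1$, which is excluded. So $p\,\mathfrak a+\mathfrak b$, being of degree one in $s$, is irreducible.

If the polynomials of the two modes differed by a unit, comparing coefficients of $s$ would give $\mathfrak a_1=\mathfrak a_2$. As $k_j\ne0$, the modes would have the same $a$, $T$ and $k$, hence the same triple. The gcd is therefore a unit, and Theorem 3(c) applies. ∎

In [1], $L=1$ km, $\tau=60$ s, $v=6,7,8$ m/s and $(1+h)v=18.75,\ 22.5,\ 26.25$ m/s for rainy, light and heavy traffic. The round-trip times are about 245, 207 and 180 s. All nine combinations with the gains $1.8$, $2.4$, $3.5$ satisfy the hypotheses. Thus an attacked road in rain needs a window of about 450 s to be distinguished from a legitimate road in light traffic. This is a worst case over unknown states, and particular trajectories can be distinguished sooner.

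### 4.2 Case study II: disjoint spectra that cannot be resolved

On $(0,1)$, consider

$$W_t+W_x=-W,\qquad V_t-V_x=-V+\beta(x)W,$$

with $W(0,t)=V(0,t)$, $V(1,t)=W(1,t)$ and $z=W(1,t)$. Mode 1 has $\beta=0$. For every $\beta$ the travel time is $2$.

**Corollary 2.** *For every $\theta\in[0,1]$ there are arbitrarily small smooth couplings $\beta$ for mode 2 such that the spectra are disjoint, $T^\sharp=4$, and $T^*=4-2\theta$.*

*Proof.* Up to a constant factor,

$$F(s)=1-e^{-2(s+1)}-\int_0^1\beta(x)e^{-2(s+1)x}\,dx.$$

Choose a symmetric set $S\subset\mathbb Z$ with $\#(S\cap I)=\theta|I|+O(1)$ on all intervals. Put $b_k=e^{-|k|}$ on $S$ and $b_k=e^{-\sqrt{|k|}}$ elsewhere, and let $\beta=\varepsilon\sum b_ke^{2\pi ikx}$.

The eigenvalues of mode 1 are $s_k=-1+i\pi k$, and $F_2(s_k)=-\varepsilon b_k$. For small $\varepsilon$, Rouché's theorem gives exactly one simple eigenvalue of mode 2 near each $s_k$, and no others. Its distance from $s_k$ is comparable to $\varepsilon b_k>0$. All singular values are therefore positive, so $T^\sharp=4$.

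In Theorem 3(a), the set $Z=\{s_k:k\in S\}$ is allowed and has density $\theta/\pi$. Any allowed set can omit only a subset of $S$ on which $\sum1/(1+|k|)$ converges. That subset has vanishing relative density in the dyadic intervals $[2^j,2^{j+1})$, which form a long family. Hence the infimum is $\theta/\pi$. ∎

## 5 Conclusion

For reversible linear hyperbolic modes and one boundary sensor, formula (4) gives the exact time for which one mode can imitate another. Speeds and shared eigenvalues do not determine this time in general, because extremely close eigenvalues also count as common. For ramp metering with non-exceptional gains the correction vanishes, and a guaranteed decision costs one round trip of each mode. Several sensors, singular boundary matrices and mode changes inside the window are not covered.

## Appendix

### Proof of Lemma 1

The imaginary part of $s$ contributes a skew-Hermitian term to the equation for $\Phi$. Hence $\|\Phi^{\pm1}\|\le Ce^{C|\operatorname{Re}s|}$, and $F$ is bounded on vertical strips.

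Fix $\varepsilon>0$ with $\varepsilon\|K\|\le\frac12$. Choose a positive Lipschitz diagonal matrix $P(x)$ such that each entry of $P|\Lambda|$ equals $\varepsilon^2$ at the incoming end and $1$ at the outgoing end. For large $\operatorname{Re}s$, every solution of $\Lambda u'=(B-s)u$ satisfies $(u^*P\Lambda u)'\le0$. Integration gives $|u_{\rm out}|\le\varepsilon|u_{\rm in}|$. Thus $\Phi_{\rm in}$ is invertible and

$$|\det(\Phi_{\rm in}-K\Phi_{\rm out})|\asymp|\det\Phi_{\rm in}|=|\det\Phi_{--}(L,s)|.$$

If $u_+(0)=0$ and $u\ne0$, the same inequality gives $u^*P\Lambda u<0$ for all $x$. So $\Phi_{--}$ is invertible and $\Phi_{+-}\Phi_{--}^{-1}$ is uniformly bounded. Liouville's formula gives $\det\Phi_{--}(L,s)=\exp(sT_-+O(1))$, and therefore $|F|\asymp1$.

Changing the signs of $\Lambda,B,s$ exchanges incoming and outgoing traces. Since $K$ is invertible, the same argument shows that the determinant has modulus $\asymp e^{-T_+\operatorname{Re}s}$ far to the left. This proves part 1.

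The translates $F(\cdot+in)$ form a normal family, and no limit is identically zero. By Hurwitz's theorem, the number of zeros per unit height is bounded. Also, in any fixed strip, $|F|$ is bounded below at any fixed distance from the zeros. Increase $H$ by one, and choose the $\eta_n$ uniformly away from the imaginary parts of the zeros. This proves part 2. ∎

### Output transforms and local algebra

Increase $H$ so that it exceeds the growth rates of the outputs in both time directions. Let $Q_n'$ be the closed rectangle obtained by moving each side of $Q_n$ inward by $\delta$. Let $f_n$ be the monic polynomial whose zeros are those of $F$ in $Q_n$. In band $n$, polynomials are normed by their coefficients in powers of $s-in$.

By the preceding proof, $|F|\ge c_0$ on $\partial Q_n\cup\partial Q_n'$. The maximum principle then gives $|F/f_n|\asymp1$ on $Q_n$.

For a state $u$, put $Y_u(s)=c^\top[(s-A)^{-1}u]_{\rm out}$. We use four facts.

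**(F1)** By variation of constants and Cramer's rule, $F(s)(s-A)^{-1}$ and $FY_u$ are entire and bounded on vertical strips. Also,

$$Y_u=\int_0^\infty e^{-st}z\,dt\quad(\operatorname{Re}s\ge H),\qquad 
Y_u=-\int_{-\infty}^0e^{-st}z\,dt\quad(\operatorname{Re}s\le-H).$$

Thus $Y_u$ is bounded outside $\bigcup Q_n$, and $FY_u\in\mathcal P_T$. By the Paley–Wiener theorem, $z=0$ on $(0,\ell)$ if and only if $e^{\ell s}Y_u$ is bounded for $\operatorname{Re}s\ge H$.

**(F2)** Let $\Pi_n$ be the spectral projection onto $X_n$. If $\phi$ is holomorphic near $Q_n'$, the Riesz–Dunford integral over $\partial Q_n'$ gives

$$\|\phi(A)\Pi_n\|\le C\max_{Q_n'}|\phi|.$$

The sum of the principal parts of $Y_u$ in $Q_n$ is $Y_{\Pi_nu}$.

**(F3)** For $\psi\in X_n$ we have $Y_\psi=(O_n\psi)/f_n$, where $O_n\psi$ is a polynomial of degree less than $N_n$. Moreover,

$$\|O_n\psi\|\asymp\|z\|_{L^2(0,1)},\qquad O_n\phi(A)\psi\equiv\phi\,O_n\psi\pmod{f_n}. \tag{5}$$

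Indeed, $e^{-int}z$ solves a monic differential equation of order at most $N$ with bounded coefficients. Both norms in (5) are uniformly equivalent to the norm of its Cauchy data. The same is true with any fixed interval in place of $(0,1)$. The congruence holds because $(\phi(s)-\phi(A))(s-A)^{-1}\psi$ has no poles in $Q_n'$.

**(F4)** Let $G\in\mathcal P_a$ be divisible by a monic polynomial $q$ whose zeros lie within distance $1$ of $Q_n$. Then $|G/q|\le C$ on $Q_n$, with $C$ depending only on $G$. This follows from the maximum principle on the set of points within distance $2$ of $Q_n$.

### Tools from harmonic analysis

We use the two theorems of Beurling and Malliavin [17, 18]. See also [19], including for complex zeros and bounded displacements.

**(BM1)** *Let $r$ be bounded, and let a sequence $Z$ consist of $r_n$ points within a fixed distance of $in$, for each $n$. Then $2\pi D(r)$ is the infimum of the $a$ for which some nonzero $G\in\mathcal P_a$ vanishes on $Z$, with multiplicities.*

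**(BM2)** *If $\Omega\ge0$ is Lipschitz and $\int\Omega(\omega)(1+\omega^2)^{-1}d\omega<\infty$, then for every $a>0$ some nonzero $G\in\mathcal P_a$ satisfies $|G(i\omega)|\le e^{-\Omega(\omega)}$.*

Multiplying functions in (BM1) shows that $D$ is subadditive. In (BM2) we can also require

$$|G|\le Ce^{-\Omega(n)}\quad\text{on }Q_n. \tag{6}$$

To obtain this, apply (BM2) to a large fixed multiple of $\Omega$. Then use the two-constants theorem in the left and right half-discs of radius $H+3$ about $in$.

The logarithms in (3) need not have a Lipschitz majorant with finite Poisson integral. The following stopping-time argument, of a kind common in this theory, deals with that.

**Lemma 2.** *Let $w_n\ge1$, $\sum w_n/(1+n^2)<\infty$ and $\varepsilon>0$. There is an $\Omega$ as in (BM2) such that $E=\{n:w_n>\Omega(n)\}$ satisfies $D(1_E)\le3\varepsilon$.*

*Proof.* Call $I=[k2^j,(k+1)2^j)$, $j\ge0$, *heavy* if $\sum_{n\in I}w_n\ge|I|^2$. Unit intervals are heavy, and $\sum_{|n|\le R}w_n=o(R^2)$. So the maximal heavy intervals partition $\mathbb R$.

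All but two of them satisfy $|I|\le\operatorname{dist}(0,I)$. For these,

$$\frac{|I|^2}{1+\operatorname{dist}(0,I)^2}\le4\sum_{n\in I}\frac{w_n}{1+n^2}.$$

The partition is therefore not long, and $|I|=o(\operatorname{dist}(0,I))$. It follows that

$$\Omega(\omega)=\frac4\varepsilon\sup_I\big(|I|-\operatorname{dist}(\omega,I)\big)_+$$

is Lipschitz and has finite Poisson integral. The parent of $I$ is not heavy, so $\sum_{n\in I}w_n<4|I|^2$. Hence $\#(E\cap I)<\varepsilon|I|$.

Now suppose $\#(E\cap J)\ge3\varepsilon|J|>0$. The partition intervals meeting $J$ have total length greater than $3|J|$. At most two of them are not contained in $J$, so one of them, say $I$, is longer than $J$. Then $J$ lies in the concentric interval $3I$. For disjoint such $J$ we have $\sum_{J\subset3I}|J|^2\le9|I|^2$, so they cannot form a long family. ∎

### Proof of Theorem 1

Write $\gamma=2\pi\inf D(r)$. The choice $r_n=N_n$ is admissible and $F\in\mathcal P_T$, so $\gamma\le T$.

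#### Upper bound

Suppose the output of $u$ vanishes on $(0,\ell)$ but not on $(0,\infty)$. We show that $\ell\le T-\gamma$.

**Step I: an entire function.** By (F1), $G=e^{\ell s}FY_u$ is nonzero and entire. It is bounded on every right half-plane and is $O(e^{(T-\ell)|\operatorname{Re}s|})$ on the left. Liouville's theorem excludes $\ell>T$. Thus $G\in\mathcal P_{T-\ell}$.

Let $r_n$ be the smaller of $N_n$ and the number of zeros of $G$ in $Q_n$. By (BM1), $2\pi D(r)\le T-\ell$. It remains to prove that $r$ is admissible.

**Step II: removing the local zeros.** Suppose $r_n<N_n$, and let $q_n$ be the monic polynomial with the $r_n$ zeros of $G$ in $Q_n$. Write

$$f_nY_u=q_n\phi_n,\qquad \phi_n=e^{-\ell s}\,\frac G{q_n}\,\frac{f_n}F.$$

On $Q_n$, the function $\phi_n$ has no zeros, and (F4) gives $c_0|G|\le|\phi_n|\le C$.

Put $m_n=\min_{Q_n'}|\phi_n|$. Apply Harnack's inequality to the nonnegative harmonic function $\log(C/|\phi_n|)$, and average over the part of the imaginary axis in $Q_n'$. This gives

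$$\log^+\frac1{m_n}\le C+C\int_{\eta_n}^{\eta_{n+1}}\log^+\frac1{|G(i\omega)|}\,d\omega.$$

A nonzero bounded holomorphic function on a half-plane has a convergent logarithmic integral. Therefore

$$\sum_{n:\,r_n<N_n}\frac{\log^+(1/m_n)}{1+n^2}<\infty. \tag{7}$$

**Step III: visible directions.** By (F2), $O_n\Pi_nu\equiv q_n\phi_n\pmod{f_n}$. For a polynomial $p$ of degree less than $N_n-r_n$, put

$$\psi_p=(p/\phi_n)(A)\Pi_nu.$$

Since $\deg(pq_n)<N_n$, (5) gives $O_n\psi_p=pq_n$. We also have $\|pq_n\|\ge c_0\|p\|$, and $\|\psi_p\|\le C\|p\|/m_n$ by (F2).

The states $\psi_p$ thus form a subspace of dimension $N_n-r_n$ on which $\|O_n\psi\|\ge c_0m_n\|\psi\|$. The max–min principle gives $\mu_{n,N_n-r_n}\ge c_0m_n$. Together with (7) and $N_n\le N$, this proves (3).

#### Lower bound

Let $0<\ell<T-\gamma$, and choose an admissible $r$ with $2\pi D(r)<T-\ell$.

**Step I: regularization.** Put

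$$w_n=1+\sqrt{|n|}+\log^+(1/\mu_{n,N_n-r_n}),$$

omitting the last term when $r_n=N_n$. Apply Lemma 2, and replace $r_n$ by $N_n$ on $E$. This raises $D(r)$ by at most $3N\varepsilon$. For small $\varepsilon$ we can therefore choose $a$ with $2\pi D(r)<a<T-\ell$. We now have $w_n\le\Omega(n)$ whenever $r_n<N_n$.

**Step II: a polynomial of low degree in each band.** Suppose $r_n<N_n$. The image under $O_n$ of the first $N_n-r_n$ singular directions has dimension $N_n-r_n$. The polynomials of degree at most $r_n$ have dimension $r_n+1$. Both spaces lie in a space of dimension $N_n$, so they intersect nontrivially. Hence there is $\psi_n\in X_n$ with

$$p_n=O_n\psi_n,\qquad\deg p_n\le r_n,\qquad\|p_n\|=1,\qquad\|\psi_n\|\le C/\mu_{n,N_n-r_n}.$$

If $r_n=N_n$, put $p_n=f_n$ and $\psi_n=0$.

By (BM1), some nonzero $G_1\in\mathcal P_a$ vanishes, for every $n$, at the zeros of $p_n$ within distance $1$ of $Q_n$. Factor these zeros out of $p_n$ as a monic polynomial. The remaining factor has norm $\asymp1$, bounded degree and no zeros within distance $1$ of $Q_n$. It is therefore bounded below on $Q_n$. By (F4), $|G_1/p_n|\le C$ there.

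**Step III: the hidden state.** Choose a nonzero $G_2\in\mathcal P_{T-\ell-a}$ satisfying (6), and define

$$Y=e^{-\ell s}\,\frac{G_1G_2}F.$$

By Lemma 1, $Y$ is bounded outside $\bigcup Q_n$, and $e^{\ell s}Y$ is bounded for $\operatorname{Re}s\ge H$. On $Q_n$ we have $Y=\phi_np_n/f_n$, where $\phi_n$ is holomorphic and $|\phi_n|\le Ce^{-\Omega(n)}$.

By (5), the principal part of $Y$ in $Q_n$ equals $Y_{u_n}$, where $u_n=\phi_n(A)\psi_n$. This includes the case $r_n=N_n$, in which both vanish. By (F2) and Step I,

$$\|u_n\|\le Ce^{-\sqrt{|n|}}.$$

Since $\|A^k\Pi_n\|\le C_k(1+|n|)^k$, the sum $u=\sum u_n$ belongs to the domain of every power of $A$.

The difference $Y-Y_u$ is entire. It is bounded outside the rectangles, hence everywhere by the maximum principle. It tends to zero as $s\to+\infty$. Thus $Y_u=Y\not\equiv0$. By (F1), the output of $u$ vanishes on $(0,\ell)$ but not on $(0,\infty)$. The real or the imaginary part of $u$ has the same property. ∎

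### Proof of Theorem 2

Equality of the two records means that the joint output equals the nonzero constant $\bar y_2-\bar y_1$.

**Part 1.** Let $\ell<T^*$, and take $u$ from Theorem 1. Since $A$ is invertible, $Y_u$ is holomorphic at $0$, where it has a zero of finite order $k\ge0$. The resolvent identity gives

$$Y_{A^{-1}u}(s)=\frac{Y_u(s)-Y_u(0)}s.$$

So $A^{-k-1}u$ has transform $Y_u/s^{k+1}-d/s$ for some $d\ne0$. Its output equals $-d$ on $(0,\ell)$. Scaling and taking the real part produces the required constant.

Conversely, suppose $z$ is a nonzero constant on $(0,\ell)$ with $\ell>T^*$. For small $t_0>0$, the output $z(\cdot+t_0)-z$ vanishes on an interval longer than $T^*$, hence identically. So $z$ is constant for all positive times. Its transform then has a pole at $0$, a contradiction.

**Part 2.** By (5), the range of $O_n$ is an ideal of $\mathbb C[s]/(f_n)$. The outputs from $X_n$ are therefore all solutions of $\tilde f_n(\partial_t)z=0$, where $\tilde f_n$ divides $f_n$ and has degree $\operatorname{rank}O_n$. Let $Z$ consist of the zeros of all the $\tilde f_n$.

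Let $\ell<T^\sharp$, and suppose that $g\in L^2(0,\ell)$ satisfies $\int_0^\ell g(\ell-t)z(t)\,dt=0$ for every output. The transform of $g$ lies in $\mathcal P_\ell$ and vanishes on $Z$. By (BM1), $g=0$. So the outputs are dense in $L^2(0,\ell)$, and the infimum is zero.

Let $\ell>T^\sharp$. By (BM1), a nonzero $G\in\mathcal P_a$ vanishes on $Z$ for some $a<\ell$. Divide it by a power of $s$ and multiply it by the transform of a narrow smooth bump. After a slight increase of $a$, we may assume that $G(0)\ne0$ and that $G$ is the transform of a smooth $g$ supported in $[0,a]$.

For every state, $GY_u$ is entire. By (F1) and the maximum principle it lies in $\mathcal P_a$. Hence $(g*z)(\ell)=0$, which gives

$$\int_0^\ell g(\ell-t)(y_1-y_2)(t)\,dt=G(0)(\bar y_1-\bar y_2).$$

The Cauchy–Schwarz inequality yields a positive margin.

Finally, $T^*\le T^\sharp$ follows by comparing the two parts, and $T^\sharp\le T$ follows from $F\in\mathcal P_T$. ∎

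### Proof of Theorem 3

Write $f_n=f_{1,n}f_{2,n}$. By exact observability and (F3), the map $O_n$ of each single mode is a uniform isomorphism onto the polynomials of degree less than $\deg f_{j,n}$. So the $\mu_{n,i}$ are comparable to the singular values of the Sylvester map

$$(p_1,p_2)\longmapsto p_1f_{2,n}-p_2f_{1,n},\qquad\deg p_j<\deg f_{j,n}.$$

Suppose $f_{j,n}=g_nh_{j,n}$ with monic factors. The range of this map consists of multiples of $g_n$, so its rank is at most $N_n-\deg g_n$. Restricting to $\deg p_2<\deg h_{2,n}$ and dividing by $g_n$ gives a bounded square matrix. Its determinant is, up to sign, the resultant of $h_{1,n}$ and $h_{2,n}$. Thus

$$\mu_{n,N_n-\deg g_n}\ge c_0\prod_{h_{1,n}(\lambda)=0}\ \prod_{h_{2,n}(\lambda')=0}|\lambda-\lambda'|. \tag{8}$$

**Lemma 3.** *Let $R_1,\dots,R_k$ be nonzero Laurent polynomials in $\xi$ with no common nonunit factor. Suppose that $\min_{s\in\overline{Q_n}}\sum_i|R_i(e^{-s\nu})|\to0$ as $|n|\to\infty$ in a set $E\subset\mathbb Z$. Then $D(1_E)=0$.*

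*Proof.* Taking $R=R_1$ and a generic linear combination $R'$ reduces the problem to two nonzero coprime polynomials. On the torus $\mathbb T^d$, define the continuous function

$$m(\theta)=\min_{|\operatorname{Re}s|\le H,\ |\operatorname{Im}s|\le2}\big(|R|+|R'|\big)(e^{i\theta-s\nu}).$$

We claim that its zero set has measure zero. Let $(\theta_0,s_0)$ be a common zero. By rational independence, neither function vanishes identically in $s$ at $\theta_0$. Weierstrass preparation gives a holomorphic resultant in $\theta$ that vanishes whenever there is a common zero near $s_0$.

If this resultant vanished identically, the common zero set would contain a complex hypersurface. The map $(\theta,s)\mapsto e^{i\theta-s\nu}$ is a submersion, so $R$ and $R'$ would vanish on a common hypersurface too, contrary to coprimality. The real zeros of the resultant thus have measure zero, and compactness proves the claim.

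For $n\in E$ and $t\in[n,n+1]$, we have $m(-t\nu)\to0$ as $|n|\to\infty$. The flow $t\mapsto-t\nu$ is uniquely ergodic, and the measure of the closed set $\{m\le\varepsilon\}$ tends to zero with $\varepsilon$. Hence $\#(E\cap J)=o(|J|)$ as $|J|\to\infty$, uniformly in the position of $J$. Intervals on which $E$ has a fixed positive density therefore have bounded length, and cannot form a long family. ∎

**Part (a).** Pair $\lambda\in\Sigma_1$ with $\lambda'\in\Sigma_2$ when their distance is below a small fixed constant. The pairs are disjoint, and each lies in one rectangle. For a pair,

$$ae^{\lambda t}-a'e^{\lambda't}=(a-a')e^{\lambda't}+a(\lambda-\lambda')\frac{e^{\lambda t}-e^{\lambda't}}{\lambda-\lambda'},$$

with the quotient read as $te^{\lambda t}$ when $\lambda=\lambda'$.

Within a band, the functions $e^{\lambda't}$, these quotients and the unpaired exponentials are uniformly independent, by compactness. So each pair contributes one singular value comparable to $|\lambda-\lambda'|$, and all others are comparable to $1$. Discarding the smallest singular values amounts to discarding the eigenvalues of $\Sigma_1$ closest to $\Sigma_2$. Formula (4) now gives (a).

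**Part (b).** Factor the diagonal fundamental matrix out of $\Phi$. The remaining coefficients contain the factors $\exp\big(s\int_0^x(\lambda_i^{-1}-\lambda_k^{-1})\big)$ with $i\ne k$. By the Riemann–Lebesgue lemma, their primitives tend uniformly to zero as $|\operatorname{Im}s|\to\infty$ in a strip. Integration by parts then gives $F_j-F_j^0\to0$ there.

Let $E$ consist of the $n$ for which $Q_n$ contains eigenvalues of the two modes within distance $1/(1+|n|)$. The $F_j$ have bounded derivatives in strips, so Lemma 3 applies to $F_1^0,F_2^0$ and gives $D(1_E)=0$. By (8) with $g_n=1$, the sequence $r_n=N_n1_E(n)$ is admissible. Its density is zero.

**Part (c).** Write $\mathcal F_j=\mathcal G\mathcal H_j$ with $\mathcal H_1,\mathcal H_2$ coprime. Finitely many bands do not affect $D$, so take $|n|$ large enough to avoid the zeros and poles of the rational factors. Let $g_n$ collect the zeros of $\mathcal G$ in $Q_n$.

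All but finitely many zeros of $\mathcal G$ lie in the rectangles. By the Cartwright–Levinson theorem [19], their number with $0<\operatorname{Im}s<R$ is $T_0R/2\pi+o(R)$. Using dyadic intervals, we get $2\pi D((\deg g_n)_n)\ge T_0$.

For the reverse inequality, multiply $\mathcal G$ by an exponential and by a fixed power of $(1-e^{-\varepsilon s})/s$. The product lies in $\mathcal P_{T_0+C\varepsilon}$. Hence (BM1) gives

$$2\pi D((\deg g_n)_n)=T_0.$$

By the rank bound, every admissible $r$ has $r_n\ge\deg g_n$ for large $|n|$. So $T^*\le T_1+T_2-T_0$.

For each $i\le d$, Gauss's lemma and Bézout's identity give a nonzero element of the ideal $(\mathcal H_1,\mathcal H_2)$ that is independent of $\xi_i$. Let $R_i(\xi)$ be its leading coefficient in $s$. The $R_i$ have no common nonunit factor, since up to a unit such a factor would be independent of every variable.

Choose $M$ larger than all the degrees in $s$ occurring in these identities. Let $E$ be the set of $n$ such that $|\mathcal H_1|+|\mathcal H_2|\le|n|^{-M}$ at some point of $Q_n$. At that point every $R_i$ is $O(1/|n|)$. Lemma 3 gives $D(1_E)=0$.

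The derivatives of the $\mathcal H_j$ grow polynomially in the strip. So for large $|n|$ outside $E$, the zeros of $\mathcal H_1$ in $Q_n$ are at distance at least $|n|^{-C}$ from those of $\mathcal H_2$. Take $r_n=\deg g_n$ for these $n$, and $r_n=N_n$ otherwise. By (8) this sequence is admissible, and $2\pi D(r)=T_0$. ∎

### Proof of Proposition 1

By (F1), $F_iY_u\in\mathcal P_{T_i}$ for every state of mode $i$. Hence $\varphi_i*z_i=0$ for $t>T_i$. Convolution with $\varphi_j$ has memory $T_j$ and $L^2$ norm $M_j$, which gives the first bound.

Convolutions commute, so without noise

$$\varphi_i*\zeta_j=F_i(0)F_j(0)(\bar y_i-\bar y_j)\quad\text{on }(T_i+T_j,\ell).$$

Taking norms gives the second bound for $\eta=0$. Noise changes $\zeta_j$ by at most $M_j\|\eta\|$. ∎
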